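# A short proof of strong convergence to a common fixed point of Lipschitz pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zegeye and Shahzad showed that, under explicit conditions on the parameters, a Halpern–Ishikawa iteration converges strongly to the common fixed point nearest to its anchor. Their setting is a finite family of Lipschitz pseudocontractive self-mappings of a closed convex subset of a real Hilbert space, having a common fixed point. We give a short, self-contained proof of the full theorem from one inner product estimate and the lower limit of one real sequence. The proof needs no case distinction, no preliminary bound on the iterates and no facts about metric projections. Demiclosedness follows from the same estimate.

**MSC:** 47H09; 47J25; 65J15

**Keywords:** common fixed points; Halpern iteration; Ishikawa iteration; pseudocontractive mappings; strong convergence

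## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of a mapping $T:C\to C$. The mapping is *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$, and *pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in C.$$

Expanding the last square turns this condition into the monotonicity of $I-T$:

$$\langle y-Ty,\,y-x\rangle\ge\langle x-Tx,\,y-x\rangle,\qquad x,y\in C. \tag{1.1}$$

Ishikawa [1] approximated fixed points of Lipschitz pseudocontractions on compact convex sets by a two-step iteration. Daman and Zegeye [2] combined his step with Halpern's anchoring [3] and treated finite families without compactness, under an extra condition relating the mappings. Zegeye and Shahzad removed that condition.

**Theorem ZS** ([4], Theorem 3.1) *Suppose that $T_1,T_2:C\to C$ are $L$-Lipschitz pseudocontractions with a common fixed point. Given $u,x_1\in C$, define*

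$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nT_1x_n,\\ z_n=(1-c_n)x_n+c_nT_2x_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(\theta_nx_n+\delta_nT_1y_n+\gamma_nT_2z_n).\end{cases}$$

*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\theta_n,\delta_n,\gamma_n\ge a>0$ have sum $1$, and that both $\beta_n$ and $c_n$ lie in $[\delta_n+\gamma_n,\beta]$, where $\beta<1/(1+\sqrt{1+L^2})$. Then $\{x_n\}$ converges in norm to the point of $F(T_1)\cap F(T_2)$ nearest to $u$.*

The step size condition is written here as it is used in [4, (3.8)–(3.10) and Corollary 3.3]; see also Example 4.1. Theorem 3.2 of [4] is the version for $N$ mappings.

The proof in [4] quotes six lemmas. It bounds the iterates, projects $u$ onto the common fixed point set, and distinguishes two cases according to whether the distance from $x_n$ to that projection eventually decreases. The second case uses Maingé's lemma [5].

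The shortest alternatives we know pass this analysis to a quoted result. One can use the lemma on real sequences of Saejung and Yotkaew [6]. One can also verify the hypotheses of the convergence theorem of Aoyama, Kimura and Kohsaka [7], as Aoyama [8, Section 5] does for a related scheme. Written out in full, these routes still need boundedness, the variational inequality for the projection, a demiclosedness principle and the proof of the quoted result. This suggests a question: *can these steps be removed, rather than moved into a lemma?*

The aim of this note is to do so by not choosing the limit in advance. We work with the squared distance to the anchor plus a penalty for the residuals, a quantity that involves no fixed point. Its lower limit $\ell$ satisfies

$$\limsup_{n\to\infty}\|x_n-p\|^2+\ell\le\|u-p\|^2$$

for every common fixed point $p$. A subsequence realizing $\ell$ yields a common fixed point $q$ with $\|u-q\|^2\le\ell$, and taking $p=q$ gives convergence. The earlier ideas used along the way are credited in Remark 4.3.

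## 2 Preliminaries

We use the Cauchy–Schwarz inequality and the identity

$$\|\alpha v+(1-\alpha)w\|^2=\alpha\|v\|^2+(1-\alpha)\|w\|^2-\alpha(1-\alpha)\|v-w\|^2, \tag{2.1}$$

which follows by expansion. We also use two textbook facts: a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and the norm is weakly lower semicontinuous.

Fix $L\ge0$ and $0<\beta<1/(1+\sqrt{1+L^2})$. Squaring the inequality $1/\beta-1>\sqrt{1+L^2}$ gives

$$\kappa:=1-2\beta-L^2\beta^2>0.$$

In particular, $\beta<1/2$ and $L\beta<1$.

**Lemma 2.1** *Suppose that $T:C\to C$ is $L$-Lipschitz and that $p\in C$ satisfies*

$$\langle v-Tv,\,v-p\rangle\ge0\quad\text{for all }v\in C. \tag{2.2}$$

*For $x\in C$ and $0<s\le\beta$, put $r=x-Tx$, $y=x-sr\in C$ and $d=x-Ty$. Then $\|d\|\le2\|r\|$ and*

$$2\langle d,x-p\rangle\ge s\big(\|d\|^2+\kappa\|r\|^2\big). \tag{2.3}$$

*In particular, $Tp=p$.*

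*Proof* We have $\|d-r\|=\|Tx-Ty\|\le Ls\|r\|$, so $\|d\|\le2\|r\|$. Since $d-sr=y-Ty$, condition (2.2), first at $v=x$ and then at $v=y$, gives

$$\langle d,x-p\rangle\ge\langle d-sr,\,x-p\rangle\ge\langle d-sr,\,x-y\rangle=s\langle d-sr,\,r\rangle.$$

Now (2.3) follows from

$$2\langle d-sr,\,r\rangle=\|d\|^2+(1-2s)\|r\|^2-\|d-r\|^2\ge\|d\|^2+\kappa\|r\|^2.$$

For $x=p$ the left side of (2.3) vanishes, so $Tp=p$. $\square$

By (1.1), every fixed point of a pseudocontraction satisfies (2.2).

## 3 Main result

We treat $N$ mappings at once, each with its own step size. Sums over $i$ and $j$ run from $1$ to $N$.

**Theorem 3.1** *Suppose that $T_1,\dots,T_N:C\to C$ are $L$-Lipschitz pseudocontractions and that $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Given $u,x_1\in C$, define*

$$\begin{cases}y_{ni}=(1-\beta_{ni})x_n+\beta_{ni}T_ix_n,\quad 1\le i\le N,\\ w_n=\big(1-\sum_i\theta_{ni}\big)x_n+\sum_i\theta_{ni}T_iy_{ni},\\ x_{n+1}=\alpha_nu+(1-\alpha_n)w_n.\end{cases} \tag{3.1}$$

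*Assume that, for all $n$ and $i$,*

*(i) $\theta_{ni}\ge a>0$;*

*(ii) $\alpha_n\in(0,1)$, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(iii) $\sum_j\theta_{nj}\le\beta_{ni}\le\beta<1/(1+\sqrt{1+L^2})$.*

*Then $\mathcal F$ has a unique point nearest to $u$, and $\{x_n\}$ converges to it in norm.*

*Proof* All combinations in (3.1) are convex, so the iterates stay in $C$. Put

$$r_{ni}=x_n-T_ix_n,\qquad d_{ni}=x_n-T_iy_{ni},\qquad R_n=\sum_i\|r_{ni}\|^2.$$

Then $x_n-w_n=\sum_i\theta_{ni}d_{ni}$. By Cauchy–Schwarz, (iii) and Lemma 2.1,

$$\|x_n-w_n\|^2\le\Big(\sum_j\theta_{nj}\Big)\sum_i\theta_{ni}\|d_{ni}\|^2\le\sum_i\theta_{ni}\beta_{ni}\|d_{ni}\|^2\le4R_n. \tag{3.2}$$

Let $p\in\mathcal F$ be arbitrary. We expand the square below and apply (2.3) and (3.2). The terms in $\|d_{ni}\|^2$ cancel and $\theta_{ni}\beta_{ni}\ge a^2$, so

$$\begin{aligned}\|w_n-p\|^2&=\|x_n-p\|^2-2\sum_i\theta_{ni}\langle d_{ni},x_n-p\rangle+\|x_n-w_n\|^2\\&\le\|x_n-p\|^2-\kappa a^2R_n.\end{aligned}$$

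Identity (2.1), applied to $u-p$ and $w_n-p$, therefore gives

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-e_n\big), \tag{3.3}$$

where

$$e_n:=(1-\alpha_n)\Big(\|u-w_n\|^2+\frac{\kappa a^2R_n}{\alpha_n}\Big)$$

does not depend on $p$. Set $\ell=\liminf_n e_n\in[0,\infty]$.

For a real number $m<\ell$, put $t_n=\|x_n-p\|^2+m-\|u-p\|^2$. By (3.3), $t_{n+1}\le(1-\alpha_n)t_n$ for all large $n$. Since $\prod_n(1-\alpha_n)=0$ by (ii), we get $\limsup_n t_n\le0$. Letting $m\uparrow\ell$ yields

$$\limsup_{n\to\infty}\|x_n-p\|^2+\ell\le\|u-p\|^2\quad\text{for every }p\in\mathcal F. \tag{3.4}$$

In particular, $\ell$ is finite.

Choose a subsequence with $e_{n_k}\to\ell$. Because $\alpha_n\to0$, the definition of $e_n$ shows that $\{w_{n_k}\}$ is bounded and $R_{n_k}\to0$. Refining the subsequence, we may assume that $w_{n_k}\rightharpoonup q\in C$. Weak lower semicontinuity then gives

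$$\|u-q\|^2\le\ell. \tag{3.5}$$

By (3.2), also $x_{n_k}\rightharpoonup q$. For each $i$ and each $v\in C$, inequality (1.1) now gives

$$\langle v-T_iv,\,v-q\rangle=\lim_k\langle v-T_iv,\,v-x_{n_k}\rangle\ge\lim_k\langle r_{n_ki},\,v-x_{n_k}\rangle=0.$$

Hence $q\in\mathcal F$ by the last assertion of Lemma 2.1.

Taking $p=q$ in (3.4) and using (3.5), we conclude that $x_n\to q$. The same two inequalities then give $\|q-p\|^2+\|u-q\|^2\le\|u-p\|^2$ for all $p\in\mathcal F$. Thus $q$ is the unique point of $\mathcal F$ nearest to $u$. $\square$

Theorem ZS is the case $N=2$, with $(\theta_{n1},\theta_{n2})=(\delta_n,\gamma_n)$ and $(\beta_{n1},\beta_{n2})=(\beta_n,c_n)$. Theorem 3.2 of [4] is the case $\beta_{ni}=\beta_n$. In both, $L$ is the largest of the individual Lipschitz constants. Taking $L=1$ covers nonexpansive mappings, as in [4, Corollary 3.3]. The next statement contains Corollaries 3.4–3.6 of [4].

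**Corollary 3.2** *Suppose that $A_1,\dots,A_N:H\to H$ are monotone and $L$-Lipschitz and have a common zero. Define $\{x_n\}$ by (3.1) with $C=H$ and $T_i=I-A_i$, and assume (i)–(iii) with $1+L$ in place of $L$. Then $\{x_n\}$ converges in norm to the common zero nearest to $u$.*

*Proof* Each $T_i$ is $(1+L)$-Lipschitz and satisfies (1.1), and its fixed points are the zeros of $A_i$. Apply Theorem 3.1. $\square$

## 4 Numerical example

The following iteration can be computed exactly. It shows that, for each $L>1$, the constant in (iii) cannot be increased.

**Example 4.1** Regard $H=C=\mathbb C$ as a real Hilbert space, and let $T_1x=T_2x=(1+\mathrm i\sigma)x$ with $\sigma>0$. These mappings satisfy (1.1) with equality, $L=\sqrt{1+\sigma^2}$, and $\mathcal F=\{0\}$. For any $\beta\in(0,1)$, take

$$u=0,\quad x_1=1,\quad\alpha_n=\frac1{n+1},\quad\beta_{n1}=\beta_{n2}=\beta,\quad\theta_{n1}=\theta_{n2}=\frac\beta2.$$

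Then (3.1) gives $x_n=\mu^{n-1}/n$, where

$$\mu=1-\beta^2\sigma^2+\mathrm i\beta\sigma(1+\beta),\qquad|\mu|^2=1-\beta^2\sigma^2(1-2\beta-L^2\beta^2).$$

Consequently $|x_n|\to\infty$ whenever $\beta>1/(1+\sqrt{1+L^2})$.

For $\sigma=1$ the threshold is about $0.366$. The choice $\beta=1/3$ gives $|\mu|^2=80/81$ and convergence, while $\beta=2/5$ gives $|\mu|^2=637/625$ and divergence. In particular, the bound must not be read as $1/\sqrt{1+L^2+1}$, which equals $1/2$ here.

**Remark 4.2** Several steps of the usual proof have no counterpart in Section 3. Maingé's lemma and the case distinction are absent, and no subsequence lemma replaces them. Closedness and convexity of $\mathcal F$, the projection theorem and its variational inequality are never used, since the proof produces the nearest point. Boundedness is needed only along one subsequence, where it is read off from $e_n$. The demiclosedness principle reduces to (1.1) and the case $x=p$ of (2.3). Of Xu's lemma [9], only the elementary recursion $t_{n+1}\le(1-\alpha_n)t_n$ remains.

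**Remark 4.3** Inequality (2.3) is an inner product form of Ishikawa's estimate [1], which also underlies [4, (3.3)–(3.7)]. Passing to the weak limit through (2.2) is Minty's device [10]. Weak lower semicontinuity of the distance to the anchor is a familiar tool for Haugazeau-type methods; see [11].

Dividing a residual by $\alpha_n$ and following an extremal subsequence is also a known idea. We recall it being combined with Xu's lemma, to avoid a case distinction, in work on split feasibility problems, though we cannot identify its first appearance. Colao and Foglia [12, Lemma 3.2 and Theorem 3.4] use a lower limit of this kind for an anchored gradient method. Their quantity is centred at the projection of $u$, and their proof retains the boundedness step and Maingé's two cases.

What we have not seen elsewhere is the use of a quantity $e_n$ independent of $p$, obtained by keeping the last term of (2.1), so that (3.4) and (3.5) both construct the limit and prove convergence to it.
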